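# A Gap Theorem for Conformal Koopman Control: Sharp Small-Noise Failure Rates of Lifted Linear Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal prediction certifies that a Koopman tracking controller stays in a tube with high probability. We ask how high this probability can be when the lifting, its dimension and the gain are all free. We treat time-invariant linear feedback on the lifted error, for smooth discrete-time plants on a bounded envelope. Disturbances are uniform with small amplitude $\sigma$, references come from a Markov planner satisfying support, controllability and density conditions, and the tube has radius $\Gamma\sigma$ in state and input. Our main result is a gap theorem. Either every such controller leaves the tube at a rate of at least $c\sigma$ per step, or one controller keeps a worst-case tube of radius $\Gamma^2\sigma$ forever on each compact part of the envelope. The order $\sigma$ is attained whenever the plant has a continuous state-dependent differential feedback with peak gain below $\Gamma$. For a pendulum, the optimal mean time to failure is therefore of order exactly $1/\sigma$ for every large $\Gamma$. Given such a differential feedback, we also construct convex latent controllers that beat this limit.

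## I. INTRODUCTION

Koopman-based tracking control encodes the state and its reference by a learned map $g$ and applies linear feedback to the difference. The lifted model is inexact, and worst-case bounds on its error are hard to obtain. Hirano and Tsukamoto [1] replace them with conformal quantiles and derive a tube that contains the closed loop with probability $1-\alpha$. They name less conservative bounds and diverse reference families as open directions.

Both directions raise a prior question: which guarantees can this architecture deliver at all? The failure probability might reflect only limited data and imperfect training. It might also be unavoidable, in which case a statistical certificate would establish something that no robust analysis could.

We show that it can be unavoidable, and we find its order. Lifted linear feedback has the form $\kappa(x)-\kappa(x_d)$, so its differential gain is a Jacobian. The gains of contraction theory need not be Jacobians. An encoder can imitate them by jumping across thin walls, and the state and its reference then straddle a wall with probability of order $\sigma$. The main difficulty is to prove that no encoder does better, however irregular it is and however it depends on $\sigma$.

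In the small-noise setting of Section II, our contributions are as follows.

1. We prove that a failure rate $o(\sigma)$ forces the existence of a contracting integrable gain, and hence of a worst-case tube on compact parts of the envelope (Theorems 1 and 3). No accuracy of the lifted model is assumed.
2. We show that $m$ extra observables, with $m$ the number of inputs, reproduce any continuous state-dependent contracting gain at failure rate $O(\sigma)$ (Theorem 2). For tubes that such gains achieve and integrable gains do not, the optimal failure probability over a long horizon $T$ has order $\min(1,\sigma T)$. Split conformal prediction attains this order (Corollaries 1 and 2).
3. Given such a gain, the optimization-based controller of [1] attains rate $O(\sigma^p)$ for any $p$, with a tube constant depending on $p$. An $\ell_1$ latent controller attains rate zero (Theorems 4 and 5). A heading example shows that both improvements are strict.

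*Related Work.* Conformal Koopman bounds appear in [1]–[3], and [2] also calibrates over a distribution of planned references. These works certify a given design and do not bound the best possible one. The limits established in [4], [5] concern lifted linear *models*, which leaves open whether a wrong model can give a good controller. The role of the encoder's Jacobian in closed-loop stability at one equilibrium is analyzed in [6]. Koopman stability is linked to contraction in [1], [7], [8] under exact lifted dynamics.

It is well known that the gain of a control contraction metric need not be integrable [9]. Related conditions occur in gain scheduling [10], and angles are a classical source of topological obstructions [11]. To our knowledge, the price of integrability in failure probability has not been determined before.

We borrow several ideas from analysis. Replacing a field by a gradient off a small set follows Alberti [12]. Our compactness lemma is related to finite-difference approximations of free-discontinuity energies [13], and our limit passage is a form of compensated compactness [14]. Shifted grids go back to Kolmogorov and Ostrand [15], and medians of shifted approximants are used in [16].

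## II. PRELIMINARIES AND PROBLEM FORMULATION

Let $\mathcal X=\mathbb R^{n_1}\times(\mathbb R/2\pi\mathbb Z)^{n_2}$ with $n=n_1+n_2$. We write $x-y$ for a shortest displacement, $\mathbb B$ for the closed unit ball of $\mathbb R^n$, and $|E|$ for the Lebesgue measure of a set $E$. The plant and its reference $(y_k,a_k)$, denoted $(x_{d,k},u_{d,k})$ in [1], satisfy
$$x_{k+1}=f(x_k,u_k)+\sigma w_{k+1},\qquad y_{k+1}=f(y_k,a_k),\tag{1}$$
where $x_0=y_0+\sigma w_0$, $w_k\in\mathbb B$, and $f:\mathcal X\times\mathbb R^m\to\mathcal X$ is $C^2$.

References stay in a bounded open *envelope* $Z\subset\mathcal X\times\mathbb R^m$. Throughout, its projection $X\subset\mathcal X$ is connected, $f(Z)\subset X$, and $Df$ has rank $n$ on $Z$. Finite references are parametrized by $(y_0,a_0,a_1,\dots)$, which gives meaning to "almost every reference". By the rank condition, each $y_k$ is a submersion of these parameters.

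With $\Delta u_k=u_k-a_k$, the exit time from the tube of radius $\Gamma\sigma$ is
$$\tau=\inf\{k\ge0:\max(|x_k-y_k|,|\Delta u_k|)>\Gamma\sigma\}.$$

### A. Koopman Tracking Controllers

Let $g:\mathcal X\to\mathbb R^N$ be any Borel encoder, $(A,B)$ a lifted model, and $e_k=g(x_k)-g(y_k)$. We use the two controllers of [1].

**Definition 1 (Nominal Feedback Controller, NFC).** An NFC is a law $\Delta u_k=-Ke_k$. With $\kappa=-Kg$, it reads
$$\Delta u_k=\kappa(x_k)-\kappa(y_k).\tag{2}$$

Every Borel $\kappa$ arises from a design satisfying the algebraic requirements of [1]. Let $\iota(x)$ be the state with each angle replaced by its cosine and sine. Take
$$g=(\iota,\kappa),\quad B=\begin{bmatrix}0\\I\end{bmatrix},\quad K=-[0\;\;I],\quad A=A_{cl}+BK,\tag{3}$$
where $\|A_{cl}\|\le1/2$ and $(A_{cl},B)$ is controllable. The observation $\iota(x)$ is then decoded linearly and exactly.

**Definition 2 (Controller with Robust Disturbance Rejection, CRDR).** Given an invertible $\Theta$, $\gamma\in(0,1)$ and $\rho,c_v>0$, a CRDR applies the minimizer of
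$$|\Delta u|^2+c_v\big(|\Theta(Ae_k+B\Delta u)|-\gamma|\Theta e_k|+\rho\big)_+^2.\tag{4}$$
This is the program of [1] with its slack variable eliminated.

### B. Random References and Split Conformal Prediction

**Assumption 1 (Planner).** Given the past of the reference, $a_k$ has density $\pi(\cdot\mid y_k)$, and:

- (a) $\pi$ vanishes off $Z$ and has a positive lower bound on each compact subset of $Z$.
- (b) Any two points of $X$ are joined by a reference whose endpoint has a surjective derivative with respect to the inputs.
- (c) For some $D$ and $\ell_0$, every $y_k$ has density at most $D$, and so does the $\ell_0$-step transition from every point of $X$.

By *uniform noise* we mean that the $w_k$ are independent, uniform on $\mathbb B$, and independent of the reference. Our lower bounds use uniform noise. Our tube constructions hold for arbitrary $w_k\in\mathbb B$.

The score of a run is $R=\max_{k\le T}\max(|x_k-y_k|,|\Delta u_k|)$. Given $M$ calibration runs, split conformal prediction returns the $\lceil(M+1)(1-\alpha)\rceil$-th smallest score $\hat r$. A further exchangeable run satisfies $\Pr[R\le\hat r]\ge1-\alpha$ [17].

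## III. MAIN CONTRIBUTIONS

We first attach two constants to the plant and show that they govern worst-case and statistical tubes. We then prove the lower bound, derive its consequences for certification, and construct controllers that avoid it.

### A. Connection to Contraction Theory

Along a reference, let $F_k=\partial_xf(y_k,a_k)$ and $H_k=\partial_uf(y_k,a_k)$.

**Definition 3 (Peak Gain).** The peak gain of matrices $L_k$ along a reference is the supremum of $\max(|\eta_k|,|L_k\eta_k|)$ over all $k$ and all $w_i\in\mathbb B$, where
$$\eta_0=w_0,\qquad \eta_{k+1}=(F_k+H_kL_k)\eta_k+w_{k+1}.\tag{5}$$
For a matrix field $L$, let $\mathcal G(L)$ be the least bound on the peak gain of $L_k=L(y_k)$ that holds along almost every reference of every finite length. Set
$$\Gamma_{\rm c}=\inf\{\mathcal G(L):L\text{ continuous on }\mathcal X\},$$
$$\Gamma_{\rm i}=\inf\{\mathcal G(D\kappa):\kappa\text{ locally Lipschitz on }X\}.$$

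The subscripts stand for *continuous* and *integrable*. Both constants lie in $[1,\infty]$ and depend only on $f$ and $Z$. For continuous $L$, the bound $\mathcal G(L)$ holds along every reference.

We have $\Gamma_{\rm c}<\infty$ whenever there is a control contraction metric with a state-dependent gain. By this we mean continuous $W\succ0$ and $L$, and $\gamma<1$, with
$$(F+HL)^\top W(f)(F+HL)\preceq\gamma W\quad\text{on }Z.$$
Conversely, a finite peak gain implies exponential decay, by a classical argument of Perron type.

**Lemma 1.** Suppose the peak gain along a reference is at most $G$, with $G>1$, and put $\lambda=1-1/G$. Then the unforced solution of (5) with $|\eta_0|=1$ satisfies $\max(|\eta_k|,|L_k\eta_k|)\le G\lambda^k$.

*Proof.* We may assume $\eta_k\ne0$. The forcing $w_i=\eta_i/|\eta_i|$ produces the solution $s_i\eta_i$, where $s_i=\sum_{r\le i}1/|\eta_r|$. The bound $s_i|\eta_i|\le G$ gives $s_i-s_{i-1}\ge s_i/G$, so $s_k\ge\lambda^{-k}$. Now apply the peak bound at time $k$. ∎

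**Theorem 1 (Worst-Case Tube).** Let $\Gamma>\Gamma_{\rm i}$. There is an NFC, with $\kappa$ locally Lipschitz on $X$, such that the following holds for every compact $Z'\subset Z$ and all sufficiently small $\sigma$. For every reference in $Z'$, every disturbance sequence and every $k$,
$$\max(|x_k-y_k|,|\Delta u_k|)\le\Gamma^2\sigma.$$

*Proof.* Choose $\kappa$ with $\mathcal G(D\kappa)\le\Gamma$, extended by zero outside $X$, and put $\lambda=1-1/\Gamma$. With $v_k=a_k-\kappa(y_k)$, the law (2) is $u_k=\kappa(x_k)+v_k$. Let $\Phi_k(x,v)$ be its undisturbed state after $k$ steps.

The pairs $(x,v)$ that generate $k$ steps in $Z$ form an open set. The map $(y_0,a)\mapsto(y_0,v)$ is a locally bi-Lipschitz bijection onto this set. By the chain rule and Lemma 1, the $x$-derivatives of $\Phi_k$ and $\kappa\circ\Phi_k$ have norm at most $\Gamma\lambda^k$ almost everywhere on it. Both maps are locally Lipschitz, so near every point of the set,
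$$\Phi_k\text{ and }\kappa\circ\Phi_k\text{ are }\Gamma\lambda^k\text{-Lipschitz in }x.\tag{6}$$

Fix a reference in $Z'$, and assume inductively that the claim holds before time $k$ for all disturbances. If $\sigma$ is below a threshold independent of $k$, all runs then lie in $Z$ before time $k$ and have $x_k\in X$.

For $i\le k$ and $s\in[0,1]$, apply the disturbance $(w_0,\dots,w_{i-1},sw_i,0,\dots)$. This run is undisturbed after time $i$. By (6), $x_k$ and $\kappa(x_k)$ change by at most $\Gamma\lambda^{k-i}\sigma$ as $s$ goes from $0$ to $1$. Summing over $i$ gives the bound $\Gamma\sigma/(1-\lambda)=\Gamma^2\sigma$. ∎

### B. High-Probability Error Bounds Without Integrability

**Lemma 2.** For $G<\Gamma$ there are $\epsilon,\sigma_0>0$ such that the following holds when $\sigma<\sigma_0$. Consider a run and matrices $L_0,\dots,L_T$ with peak gain at most $G$ along its reference. Suppose that for each $k\le T$,
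$$|x_k-y_k|\le\Gamma\sigma\ \Longrightarrow\ |\Delta u_k-L_k(x_k-y_k)|\le\epsilon\sigma.\tag{7}$$
Then $\tau>T$.

*Proof.* Suppose there is no exit before time $k$. By Taylor's theorem, $(x_i-y_i)/\sigma$ solves (5) up to time $k$ with forcing of norm at most $\beta=1+C\epsilon+C\Gamma^2\sigma$, where $C$ depends only on $f$ and $Z$. Thus $|x_k-y_k|$ and $|L_k(x_k-y_k)|$ are at most $G\beta\sigma$. Choose $\epsilon,\sigma_0$ so that $G\beta+\epsilon\le\Gamma$. Then (7) excludes an exit at time $k$. ∎

**Theorem 2 (Statistical Tube).** Let $\Gamma>\Gamma_{\rm c}$ and let Assumption 1(c) hold. There are an NFC of the form (3) and a constant $C$ such that, for all small $\sigma$, all $T$ and arbitrary disturbances,
$$\Pr[\tau\le T]\le C\sigma(T+1).$$

*Proof.* Choose a continuous $L$ with $\mathcal G(L)<\Gamma$, and take $\epsilon$ from Lemma 2. Partition $\mathcal X$ into cubes of a small side $h$ dividing $2\pi$. On each cube $Q$ meeting the unit neighborhood of $X$, with center $c_Q$, set
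$$\kappa(x)=L(c_Q)(x-c_Q).\tag{8}$$
Set $\kappa=0$ on the other cubes. Choose $h$ so that $L$ varies by at most $\epsilon/(2\sqrt m\,\Gamma)$ on any cube of side $h$ meeting that neighborhood.

Call time $k$ *marked* if $y_k$ is within $\Gamma\sigma$ of a wall of the grid. At an unmarked time, $|x_k-y_k|\le\Gamma\sigma$ implies $\Delta u_k=L(c_Q)(x_k-y_k)$ for the cube $Q$ containing $y_k$. So (7) holds with $L_k=L(y_k)$. By the density bound, each time is marked with probability at most $C\sigma$. Lemma 2 and a union bound finish the proof. ∎

Smoothing $\kappa$ within distance $\sigma$ of the walls changes only $C$. If the grid is translated uniformly at random, the same proof gives the bound for each *fixed* reference, with the probability taken over the translation.

### C. A Lower Bound for All Encoders

We first show that jumps of total measure $o(\sigma)$ disappear in the limit.

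**Lemma 3.** Let $\sigma_j\to0$, let $b>0$, and let $\kappa_j:\mathcal X\to\mathbb R^m$ be Borel. Suppose each point of $X$ is the center of a ball $Q_0\subset X$ such that
$$\big|\{(x,z)\in Q_0\times\tfrac12\mathbb B:\ |\kappa_j(x+\sigma_jz)-\kappa_j(x)|>b\sigma_j\}\big|=o(\sigma_j).\tag{9}$$
Then, after subtracting constants and passing to a subsequence, $\kappa_j$ converges almost everywhere on $X$ to a locally Lipschitz map.

*Proof.* Let $Q\subset Q_0$ be a ball of diameter $d$, and put $M_j=\lceil2d/\sigma_j\rceil$. Join $x,x'\in Q$ by $M_j$ equal links. The $i$-th link starts at $x+i(x'-x)/M_j$ and has scaled direction $z=(x'-x)/(M_j\sigma_j)\in\frac12\mathbb B$.

The map from $(x,x')$ to this starting point and direction is affine, with Jacobian $(M_j\sigma_j)^{-n}$. Hence the pairs having some link in the set (9) have measure at most $M_j(M_j\sigma_j)^n\,o(\sigma_j)=o(1)$. For large $j$, all other pairs satisfy $|\kappa_j(x)-\kappa_j(x')|\le3bd$.

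Apply this to all such balls with rational center and radius. By Borel–Cantelli along a diagonal subsequence, each point of $X$ has a neighborhood in which
$$\limsup_j|\kappa_j(x)-\kappa_j(x')|\le4b|x-x'|\tag{10}$$
for almost every pair. Fix a countable cover of $X$ by these neighborhoods.

Sample points $z_1,z_2,\dots$ independently and uniformly from $X$. Almost surely they are dense, and within each neighborhood (10) holds for all pairs $(z_i,z_l)$ and for $(z_i,x)$ with almost every $x$. Fix such a sample and normalize $\kappa_j(z_1)=0$. Since $X$ is connected, each sequence $\kappa_j(z_i)$ is bounded. Along a further subsequence, all of them converge.

By (10), the limits extend to a locally Lipschitz map $\kappa$. For almost every $x$ and all nearby $z_i$, we have $\limsup_j|\kappa_j(x)-\kappa(x)|\le8b|x-z_i|$. Let $z_i\to x$. ∎

Lemma 3 does not by itself control the feedback. The feedback is a difference at scale $\sigma_j$, where $\kappa_j$ may oscillate, and the tracking error may be correlated with these oscillations. Two exact facts overcome this: feedback preserves volume on input sequences, and $u-\kappa(x)$ takes the same value on the run and on its reference.

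**Theorem 3 (Gap Theorem).** Let Assumption 1 hold, let the noise be uniform, and let $0<\Gamma<\Gamma_{\rm i}$. There are $c,\sigma_0,T_0>0$ such that every NFC satisfies
$$\Pr[\tau>T]\le e^{-c\sigma T}\qquad(\sigma<\sigma_0,\ T\ge T_0).$$
The constants do not depend on the encoder, its dimension or the gain.

*Proof.* Choose a compact $X_0\subset X$ with $D|X\setminus X_0|\le1/2$. We claim that there are $T_1,c_1,\sigma_0>0$ with
$$\Pr[\tau\le T_1\mid y_0,x_0]\ge c_1\sigma\tag{11}$$
for all $\sigma<\sigma_0$, all Borel $\kappa$, all $y_0\in X_0$ and all $x_0\in\mathcal X$.

The claim implies the theorem. The pair $(y_k,x_k)$ is a Markov chain, and from any state $y_{\ell_0}\in X_0$ with probability at least $1/2$. With $T_0=\ell_0+T_1$, we get $\Pr[\tau>T]\le(1-c_1\sigma/2)^{\lfloor T/T_0\rfloor}$.

Suppose the claim is false. Then there are $\sigma_j\to0$, maps $\kappa_j$ and initial states $y_0^j\in X_0$, $x_0^j$, whose laws satisfy
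$$\Pr\nolimits_j[\tau\le j]<2^{-j}\sigma_j.\tag{12}$$
In particular $|x_0^j-y_0^j|\le\Gamma\sigma_j$. Along a subsequence, $y_0^j\to y_*\in X_0$ and $(x_0^j-y_0^j)/\sigma_j\to\eta_*$.

By (12), the sum $\sum_j\Pr_j[\tau\le j\mid w]/\sigma_j$ has finite mean. So almost every $w=(w_1,w_2,\dots)$ is *typical*, meaning that $\Pr_j[\tau\le T\mid w]=o(\sigma_j)$ for every $T$. We will construct a locally Lipschitz $\kappa$ with $\mathcal G(D\kappa)\le\Gamma$, contradicting $\Gamma<\Gamma_{\rm i}$.

*Step 1: Feedback preserves volume.* Fix $w$ and $T$. Equations (1) and (2) define a map $S_j:a\mapsto u$ on all of $\mathbb R^{mT}$. Each $u_k-a_k$ is a Borel function of $a_0,\dots,a_{k-1}$. By Fubini's theorem, $S_j$ is a measure-preserving bijection, and so is its action on prefixes of any length.

Let $\Omega_T$ be the open set of input sequences that generate a reference from $y_*$. For compact $\mathcal K\subset\Omega_T$ and large $j$, we have, uniformly in $w$,
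$$\big|\{a:\ \tau\le T\text{ and }(a\in\mathcal K\text{ or }S_ja\in\mathcal K)\}\big|\le C_{\mathcal K}\Pr\nolimits_j[\tau\le T\mid w].\tag{13}$$

For $a\in\mathcal K$, this follows from Assumption 1(a). Suppose instead that $S_ja\in\mathcal K$ and $\tau=k$, where $1\le k\le T$. The event $\tau=k$ depends only on $(a_0,\dots,a_{k-1})$, and on it $|u_i-a_i|\le\Gamma\sigma_j$ for $i<k$. These prefixes therefore lie in a fixed compact subset of $\Omega_k$. By Assumption 1(a), they have measure at most $C\Pr_j[\tau=k\mid w]$, and so do their images. The remaining coordinates of $S_ja$ are bounded. Measure preservation and a sum over $k$ give (13).

*Step 2: The maps $\kappa_j$ converge.* Let $\phi_k(u,\vartheta)$ be the open-loop state at time $k$, where $\vartheta$ lists the initial state and the additive disturbances. Put $\vartheta_*=(y_*,0)$ and $Y_k=\phi_k(\cdot,\vartheta_*)$.

Fix $y'\in X$. By Assumption 1(b), there are $\ell\ge1$ and an open ball $O$, with closure in $\Omega_\ell$, on which $DY_\ell$ is surjective and whose center $Y_\ell$ maps to $y'$.

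Use $(u_0,\dots,u_{\ell-1},w_1,\dots,w_\ell)$ as variables, and write $x_\ell=\tilde x+\sigma_jw_\ell$. Neither $\tilde x$ nor $y_\ell$ depends on $w_\ell$. By (12) and (13),
$$|\kappa_j(\tilde x+\sigma_jw_\ell)-\kappa_j(y_\ell)|\le\Gamma\sigma_j$$
outside a subset of $O\times\mathbb B^\ell$ of measure $o(\sigma_j)$.

The map $u\mapsto\tilde x$ tends to $Y_\ell$ in $C^1$, uniformly in $w$. By the inverse function theorem, for large $j$ its image measure dominates a fixed multiple of Lebesgue measure on a fixed ball $Q$ about $y'$. Comparing two values $\omega,\omega'$ of $w_\ell$, we get
$$|\kappa_j(x+\sigma_j\omega)-\kappa_j(x+\sigma_j\omega')|\le2\Gamma\sigma_j$$
outside a subset of $Q\times\mathbb B^2$ of measure $o(\sigma_j)$.

Restrict to $|\omega'|\le1/2$ and substitute $(x+\sigma_j\omega',\,\omega-\omega')$ for $(x,\omega)$. This gives (9) on a smaller ball, with $b=2\Gamma$. Constants cancel in (2), so by Lemma 3 we may assume $\kappa_j\to\kappa$ almost everywhere, with $\kappa$ locally Lipschitz. This $\kappa$ is now fixed.

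*Step 3: The limiting errors obey the gain $D\kappa$.* Fix $y',\ell,O$ as above, a typical $w$, and $T>\ell$. Let $\Omega$ consist of the $a\in\Omega_T$ whose first $\ell$ inputs lie in $O$. Put $\vartheta_j=(y_0^j,0)$ and $\vartheta_j'=(x_0^j,\sigma_jw)$, with $w$ truncated at time $T$. Then
$$y_k=\phi_k(a,\vartheta_j),\qquad x_k=\phi_k(S_ja,\vartheta_j'),\qquad \frac{\vartheta_j'-\vartheta_j}{\sigma_j}\to\dot\vartheta:=(\eta_*,w).$$

The functions $\mathbf 1_{\tau>T}(S_ja-a)/\sigma_j$ and $\mathbf 1_{\tau>T}(x_k-y_k)/\sigma_j$ are bounded on $\Omega$. Pass to weak-* limits $\xi=(\xi_k)$ and $\eta_k$. By convexity, $|\xi_k|,|\eta_k|\le\Gamma$. By (13), the indicators tend to $1$ locally in measure. Taylor's theorem gives
$$\eta_k=DY_k\,\xi+\zeta_k,\qquad \zeta_k=\partial_\vartheta\phi_k(a,\vartheta_*)\dot\vartheta.\tag{14}$$
Equivalently, $\eta_0=\eta_*$ and $\eta_{k+1}=F_k\eta_k+H_k\xi_k+w_{k+1}$. We claim that
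$$\xi_k=D\kappa(Y_k)\,\eta_k\quad\text{a.e. on }\Omega,\qquad \ell\le k<T.\tag{15}$$

Fix such a $k$. By the choice of $O$ and the rank condition on $f$, the map $a\mapsto(a_k,Y_k(a))$ is a submersion on $\Omega$. Take $\psi\in C_c^\infty(\Omega)$ and a bounded $C^1$ function $\chi:\mathbb R^m\to\mathbb R$. Define
$$E_j(b,x)=\chi(b-\kappa_j(x)),\qquad E(b,x)=\chi(b-\kappa(x)),\qquad V=a_k-\kappa(Y_k).$$

By (2), $u_k-\kappa_j(x_k)=a_k-\kappa_j(y_k)$. The change of variables $u=S_ja$ therefore gives the exact identity
$$\int\frac{\psi(S_ja)-\psi(a)}{\sigma_j}\,E_j(a_k,\phi_k(a,\vartheta_j))\,da=\int\psi(a)\,\frac{E_j(a_k,\phi_k(a,\vartheta_j'))-E_j(a_k,\phi_k(a,\vartheta_j))}{\sigma_j}\,da.\tag{16}$$

On the left, the set $\{\tau\le T\}$ contributes $o(\sigma_j)/\sigma_j$, by (13) and typicality. The factor $E_j$ tends to $\chi(V)$ in $L^1_{\rm loc}(\Omega)$, because $\kappa_j\to\kappa$ in measure and the image measures of compact sets under $\phi_k(\cdot,\vartheta_j)$ have uniformly bounded densities. So the left side tends to $\int\chi(V)\,\nabla\psi\cdot\xi$.

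On the right, let $P_\vartheta(b,x)$ be the density of the image of $\psi\,da$ under $a\mapsto(a_k,\phi_k(a,\vartheta))$. For $\vartheta$ near $\vartheta_*$, this map is a $C^2$ submersion near the support of $\psi$. A partition of unity and the change of variables formula show that $P$ is jointly $C^1$, with support in a fixed compact subset of $\mathbb R^m\times X$. The right side equals $\int E_j(P_{\vartheta_j'}-P_{\vartheta_j})/\sigma_j$, which tends to
$$\int E\,\partial_\vartheta P_{\vartheta_*}\dot\vartheta=\frac{d}{ds}\Big|_{s=0}\int\psi\,E(a_k,\phi_k(a,\vartheta_*+s\dot\vartheta))\,da=-\int\psi\,D\chi(V)D\kappa(Y_k)\zeta_k.$$
The last equality uses Rademacher's theorem and dominated convergence. Hence
$$\int\chi(V)\,\nabla\psi\cdot\xi=-\int\psi\,D\chi(V)D\kappa(Y_k)\zeta_k.\tag{17}$$

Taking $\chi=1$ shows that $\xi$ is divergence-free. By mollification, we may test this against the compactly supported Lipschitz function $\psi\,\chi(V)$. The left side of (17) thus equals $-\int\psi\,D\chi(V)\big(\xi_k-D\kappa(Y_k)DY_k\xi\big)$. With (14), we obtain
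$$\int\psi\,D\chi(V)\big(\xi_k-D\kappa(Y_k)\eta_k\big)=0.$$
Let $\chi$ agree with a coordinate function near $V(\operatorname{supp}\psi)$. This proves (15).

*Step 4: The peak gain of $D\kappa$ is at most $\Gamma$.* Let $w'$ equal $w$ before time $\ell$ and $-w$ from time $\ell$ on. For almost every $w$, both are typical. Take the limits of Step 3 for both along a common subsequence.

By causality, $\xi_k=\xi_k'$ for $k<\ell$. Thus $\bar\eta=(\eta-\eta')/2$ satisfies
$$\bar\eta_\ell=w_\ell,\qquad \bar\eta_{k+1}=\big(F_k+H_kD\kappa(Y_k)\big)\bar\eta_k+w_{k+1}.$$
Moreover, $|\bar\eta_k|\le\Gamma$ and $|D\kappa(Y_k)\bar\eta_k|\le\Gamma$ almost everywhere on $\Omega$, for $\ell\le k<T$. Using a countable dense set of $w$ and continuity, these bounds hold for all $w$ outside a single null set of $a$.

The image of Lebesgue measure on $O$ under $Y_\ell$ dominates a multiple of Lebesgue measure near $y'$. So the peak gain of $D\kappa$ is at most $\Gamma$ along almost every reference of length $T-\ell$ starting near $y'$. Since $T$ and $y'$ are arbitrary, $\mathcal G(D\kappa)\le\Gamma$. This contradiction proves (11). ∎

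Theorems 1 and 3 give the alternative stated in the abstract, including at $\Gamma=\Gamma_{\rm i}$. Indeed, if (11) fails, the proof produces a $\kappa$ with $\mathcal G(D\kappa)\le\Gamma$, and this is all that the proof of Theorem 1 uses. For $\Gamma=1$, Lemma 1 holds with $\lambda=0$ by letting $G\downarrow1$.

### D. Optimal Statistical Certificates

**Corollary 1 (Sharp Failure Rate).** Let Assumption 1 hold, let the noise be uniform, and let $\Gamma_{\rm c}<\Gamma<\Gamma_{\rm i}$. For small $\sigma$ and all $T\ge T_0$,
$$\inf_{\rm NFC}\Pr[\tau\le T]\asymp\min(1,\sigma T),\qquad \sup_{\rm NFC}\mathbb E[\tau]\asymp1/\sigma,$$
with constants independent of $\sigma$ and $T$.

*Proof.* Theorems 2 and 3 give the first relation. Summing their bounds on $\Pr[\tau>T]$ over $T$ gives the second. ∎

**Corollary 2 (Certifiable Horizon).** Under the same hypotheses:

1. Suppose a procedure uses data independent of the test run to select an NFC and a radius $\hat r$ with $\Pr[R\le\hat r]\ge1-\alpha$. Then $\Pr[\hat r\le\Gamma\sigma]\le\alpha/(1-e^{-c\sigma T})$.
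2. Split conformal prediction on $M\ge1/\alpha$ independent runs of the NFC of Theorem 2 satisfies $\Pr[\hat r\le\Gamma\sigma]\ge1-2C\sigma(T+1)/\alpha$.

*Proof.* For the first part, condition on the data. Theorem 3 gives $\alpha\ge\Pr[\hat r\le\Gamma\sigma](1-e^{-c\sigma T})$.

For the second part, $\hat r>\Gamma\sigma$ requires that at least $\lfloor(M+1)\alpha\rfloor\ge M\alpha/2$ calibration runs exit. Apply Theorem 2 and Markov's inequality. ∎

For small $\alpha$ and $\sigma\ll\alpha$, the longest horizon over which this tube can be certified thus has order $\alpha/\sigma$. More data, larger liftings and other scores cannot change that order.

The forward score of [1] also stays of order $\sigma$. For the design (3) it equals $|e_{k+1}-A_{cl}e_k|$, which is at most $3\Gamma\sigma$ whenever $\tau>k+1$.

### E. Controller Design Beyond the Gap

An NFC fails when it mistakes a jump of the encoder for a tracking error. A CRDR can detect such a jump, and an $\ell_1$ controller can correct it.

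**Theorem 4 (CRDR).** Let $\Gamma_{\rm c}<\infty$ and let Assumption 1 hold. For every integer $p\ge1$ there are $\Gamma$ and $C_p$ with the following property. For each small $\sigma$, some CRDR with $m+1$ observables besides $\iota$ satisfies
$$\Pr[\tau\le T]\le C_p\sigma^p(T+1)$$
for all $T$ and arbitrary disturbances.

*Proof.* Choose a continuous $L$ and $G$ with $\mathcal G(L)<G<\infty$. Put $\lambda=1-1/G$, $q=p\ell_0$ and $\bar F=\max(1,\sup_Z\|\partial_xf\|)$.

Suppose $L_k=L(y_k)$ except at *erased* times, where $L_k=0$. By Lemma 1, a product of $r$ consecutive closed-loop matrices with at most $q$ erasures has norm at most $G^{q+1}\bar F^q\lambda^{r-q}$. Fix $r_0$ so that this is at most $1/2$ for $r=r_0$. All patterns with at most $q$ erasures in any $r_0$ consecutive times then have peak gain at most some $G'$. Put $\Gamma=G'+1$, take $\epsilon$ from Lemma 2, and construct $\kappa$ as in (8).

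Let $\nu(x)$ be an integer label of the cube containing $x$. Let $\bar\kappa=\sup|\kappa|$, and let $\bar L\ge1$ bound the matrices in (8). Choose
$$g=\big(\iota,\ \sigma\kappa,\ 4\sigma(\bar\kappa+\Gamma)\nu\big),\qquad Ae+B\Delta u=\big(0,\ \sigma\Delta u-e^{(2)},\ 0\big),$$
where $e^{(2)}$ is the second block of $e$. Set $\Theta=I$, $\gamma=1/2$, $\rho=2\Gamma\sigma$ and $c_v=\bar L/\sigma$. Let $y\in X$, $|x-y|\le\Gamma\sigma$ and $\Delta\kappa=\kappa(x)-\kappa(y)$.

- If $x$ and $y$ lie in different cubes, then $\gamma|e|-\rho\ge2\bar\kappa\sigma\ge|Ae|$. So (4) is minimized by $\Delta u=0$.
- If they lie in the same cube, then $\rho':=\rho-\gamma|e|\ge\Gamma\sigma$ for small $\sigma$. The subdifferential of (4) at $\Delta\kappa$ is the ball with center $2\Delta\kappa$ and radius $2c_v\rho'\sigma\ge2\bar L\Gamma\sigma$. It contains zero, so $\Delta u=\Delta\kappa$.

Erase the times of the first kind, all of which are marked. Then (7) holds with $\epsilon/2$ to spare. By Lemma 2, an exit by time $T$ requires more than $q$ marked times in some window of length $r_0$. Among them are $p$ times spaced at least $\ell_0$ apart. By Assumption 1(c), this has probability at most $(T+1)r_0^p(C\sigma)^p$. ∎

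Here $A-BK=0$ for a suitable $K$, so the Lyapunov condition of [1] holds. An arbitrarily small change of $A$ makes $(A,B)$ controllable. The minimizer of (4) is continuous in $(A,e)$, so the spare $\epsilon/2$ absorbs this change.

**Theorem 5 ($\ell_1$ Controller).** Let $\Gamma>\Gamma_{\rm c}$. There are matrices $A,B$ and a smooth encoder, with $(2n+1)m$ observables besides $\iota$, such that the law
$$\Delta u_k=\arg\min_{\Delta u}\|Ae_k+B\Delta u\|_1$$
has $\tau=\infty$ for all small $\sigma$, every reference in $Z$ and every disturbance sequence.

*Proof.* Take $L,\epsilon,h$ from the proof of Theorem 2, and put $J=2n+1$ and $r=h/(2J)$. For $j=1,\dots,J$, translate the grid by $2jr(1,\dots,1)$ and form the map (8). Multiply it by a smooth cutoff that vanishes near the walls and equals $1$ at distance at least $r/2$ from them. Call the result $\kappa^j$. Set
$$g=(\iota,\kappa^1,\dots,\kappa^J),\qquad Ae+B\Delta u=(0,\Delta u-\Delta\kappa^1,\dots,\Delta u-\Delta\kappa^J),$$
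where $\Delta\kappa^j=\kappa^j(x)-\kappa^j(y)$ are blocks of $e$. The minimizer is the coordinatewise median of the $\Delta\kappa^j$.

Each coordinate of $y$ is closer than $r$ to a wall of at most one grid. So for at least $n+1$ grids, $y$ is at distance at least $r$ from every wall. If $|x-y|\le\Gamma\sigma\le r/2$, the corresponding $\Delta\kappa^j$ lie within $\epsilon\sigma/\sqrt m$ of $L(y)(x-y)$. They form a majority, so each coordinate of the median obeys the same bound. Thus (7) holds at all times, and Lemma 2 applies. ∎

## IV. EXAMPLES

**Proposition 1.** If $Z$ contains a nonempty compact $m$-manifold without boundary consisting of equilibria $f(x,u)=x$, then $\Gamma_{\rm i}=\infty$.

*Proof.* Otherwise, take $\kappa$ as in Theorem 1 and $k$ with $\Gamma\lambda^k<1$. Two nearby equilibria with the same value $v=u-\kappa(x)$ are fixed points of the same map $\Phi_k(\cdot,(v,\dots,v))$. By (6), they coincide. So $u-\kappa(x)$ is continuous and locally injective on the manifold. By invariance of domain, its image in $\mathbb R^m$ is open. The image is also compact and nonempty, which is impossible. ∎

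### A. Pendulum

Let $\theta^+=\theta+\delta\omega$ and $\omega^+=\omega+\delta(\sin\theta+u)$, with $\theta$ an angle and $\delta>0$. Let $Z=\{|\omega|<1,\ |\omega^+|<1\}$. The planner starts uniformly on $X$ and draws each $\omega^+$ uniformly. Assumption 1 holds with $\ell_0=2$.

The gain $L=(-\cos\theta-\delta^{-2},\,-2\delta^{-1})$ gives the constant nilpotent matrix
$$F+HL=\begin{bmatrix}1&\delta\\-1/\delta&-1\end{bmatrix},$$
so $\Gamma_{\rm c}<\infty$. The equilibria $(\theta,0,-\sin\theta)$ form a circle, so $\Gamma_{\rm i}=\infty$. Corollaries 1 and 2 apply for every $\Gamma>\Gamma_{\rm c}$.

### B. Heading Control

Let $x^+=x+u$ on the circle, with $y_0$ uniform and $a_k$ uniform on $(-\pi,\pi)$. Here $L=-1$ gives $\Gamma_{\rm c}=1$, and Proposition 1 gives $\Gamma_{\rm i}=\infty$. We show that under small uniform noise, every CRDR eventually exits.

For a CRDR, put $\kappa=-(\Theta B)^\top\Theta Ag$. If $\kappa(x)\ge\kappa(y)$, then $\Delta u=0$ has a lower cost in (4) than any negative value, so $\Delta u\ge0$. Choose a set $E$ of measure $\sigma/4$ on which $\kappa$ is no larger than anywhere outside $E$.

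Given the past, the event $\{y_k\in E,\ x_k\notin E,\ w_k\ge1/2\}$ has probability at least $\sigma/(64\pi)$. If it occurs $\lceil4\Gamma\rceil+2$ times in a row, the error grows by at least $\sigma/2$ at each step after the first, and the run exits. Hence $\tau<\infty$ almost surely.

The three classes are therefore strictly ordered on this plant. For large $\Gamma$, the best failure rate has order $\sigma$ for the NFC, is positive but $O(\sigma^2)$ for the CRDR, and is zero for the $\ell_1$ controller.

### C. A Convex Workspace

The gap does not require angles. Let $X=(0,\pi)^2$ and $x^+=x+\mathsf R(x_1)u$, where $\mathsf R(s)$ is the rotation by $s$. Let $Z=\{x,x^+\in X,\ |u|<1/5\}$. A uniform initial state and uniform admissible inputs satisfy Assumption 1.

The gain $L=-\mathsf R(x_1)^{-1}$ gives $\|F+HL\|\le1/5$, so $\Gamma_{\rm c}\le5/4$. For any locally Lipschitz $\kappa$, one step of (5) with $u\to0$ gives
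$$\mathcal G(D\kappa)\ge1+\operatorname{ess\,sup}\|D\kappa+\mathsf R(x_1)^{-1}\|.$$
Integrate this matrix field around generic rectangles that exhaust $X$. The term $D\kappa$ contributes zero, the norm of the remaining integral tends to $2\pi$, and the perimeter tends to $4\pi$. Thus $\Gamma_{\rm i}\ge3/2$, and Corollaries 1 and 2 apply for $5/4<\Gamma<3/2$.

## V. CONCLUSION

For lifted linear tracking under small noise and Assumption 1, statistical guarantees can exist where worst-case guarantees do not, and their price is then a failure rate of order exactly $\sigma$. Any smaller order implies an integrable contracting gain. Convex latent controllers can reduce or remove this price.

The results have several limits. The lower bound concerns memoryless, time-invariant, unsaturated linear feedback with feedforward $a_k$, so it does not cover the time-varying design of [2]. Its constant comes from compactness and is not explicit. We have not determined the best worst-case radius between $\Gamma_{\rm i}\sigma$ and $\Gamma_{\rm i}^2\sigma$. Finally, our constructions start from a known differential gain, and their lifted matrices are chosen for control and need not predict well. Learning such encoders from data remains open.
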